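# On the Stability of Open Federated Learning Systems with Sparse Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study open federated learning (FL) systems in which each client trains at most $s$ of the $d$ model parameters and is strongly convex only in those parameters. No ball is invariant for such a system, so the existing stability analysis does not apply. We prove that local SGD is nevertheless stable, and for exact gradients we determine its stability radius exactly. The radius has a phase transition at the condition number $\kappa_s=(\sqrt s+1)/(\sqrt s-1)$. Below $\kappa_s$, every parameter obeys a dimension-free bound. Above it, the radius is exponential in $d$, and we identify the polynomial exponent with which a parameter can grow in time. If each parameter is averaged only over the clients that train it, the same threshold separates stability from geometric divergence.

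## I. Introduction

In federated learning [1], a server builds a model by averaging the results of local training on many clients. The system is *open* if clients arrive and depart during training. Its objective then keeps changing, and the basic guarantee to ask for is that the model stays bounded.

Sun, Fernando, Chen and Shahrampour [2] gave such a guarantee. If all local functions are $\mu$-strongly convex and $L$-smooth, with minimizers of norm at most $r$, local gradient descent preserves a ball of radius $O(\sqrt\kappa\,r)$, where $\kappa=L/\mu$. A fixed pair of clients can already have its joint minimizer at a distance of this order [3]. In that setting, openness therefore costs at most a constant factor.

This conclusion requires every client to restrain every parameter. In recommendation and language tasks, however, a client trains only the parameters attached to its own items or words [4]. In this work, we ask whether an open system is stable when each client is strongly convex only in the parameters that it trains, and if so, with what radius. The new difficulty is that a parameter keeps its value when the clients that train it leave. Later clients can use that value to push other parameters further.

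The paper makes three contributions.

- **[Exact radius]** We construct a non-spherical invariant region and show that each of its defining inequalities is tight. This gives the exact radius for all $d$, $s$, $\kappa$ and learning rates $\eta\le1/L$, together with a second-moment bound for stochastic gradients.
- **[Phase transition and growth]** The largest reachable parameter is bounded, linear or exponential in $d$ according as $\kappa$ is below, at or above $\kappa_s$. Above $\kappa_s$, we determine its worst-case growth exponent in time.
- **[Instability caused by churn]** Under coordinate-wise averaging, an open system with $\kappa>\kappa_s$ can diverge even though all clients share a minimizer and every closed subsystem converges.

### A. Related Work

**Open systems.** The closest results are those of Hendrickx and Rabbat [3] for decentralized gradient descent and of [2] for FL. Both use invariant balls and strong convexity in all coordinates. The factor $(\kappa-1)/(2\sqrt\kappa)$ in our recursion appears in a two-function example of [3]. Our lower bound chains that mechanism across coordinates.

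**Submodel training.** Ding et al. [4] analyze sparse clients drawn from a fixed population. They propose normalizing the update of each parameter by the number of clients that hold it, and they show that this acts as a preconditioner. We examine what happens when these counts change.

**Boundedness under arbitrary orderings.** The perceptron cycling theorem [5], its quantitative versions [6], [7], and Meshulam's theorem [8] give boundedness without strict contraction. Meshulam's theorem has recently been extended to polyhedra [9], to Hilbert spaces with an explicit constant [10], and to string averaging [11]. These works treat perceptron-type steps or relaxed projections onto finitely many sets. We treat an infinite family of nonlinear gradient maps and obtain the optimal constant. Below $\kappa_s$, the mechanism is the max-norm contraction familiar from asynchronous computation [12]. Our main interest is the regime where that contraction fails.

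## II. Problem Formulation

**Notation:** Let $[n]=\{1,\dots,n\}$. We write $[x]_j$ for a coordinate of $x$ and $x_T$ for its restriction to $T\subseteq[d]$. The norm $\|\cdot\|$ is Euclidean and $\|\cdot\|_p$ is the $\ell_p$ norm. The vectors $e_j$, $\mathbf 1$ and $\mathbf 1_E$ are a standard basis vector, the all-ones vector and the indicator of $E$.

### A. Open Federated Learning Architecture

Fix $2\le s\le d$. Client $i$ has a nonempty *support* $S_i\subseteq[d]$ with $|S_i|\le s$, and a function $f_i$ that depends only on $x_{S_i}$. As in [2], there are two kinds of iterations. In a local iteration, each eligible client updates its copy of the model by
$$x\leftarrow x-\eta\nabla f_i(x,\xi),\qquad 0<\eta\le 1/L,$$
which changes only $x_{S_i}$. In a communication iteration, the server broadcasts a convex combination of the eligible clients' copies. Clients may join or leave at any time, and a newcomer becomes eligible when it receives a broadcast.

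A *schedule* specifies the clients, their functions, their arrivals and departures, the iteration types and the averaging weights. A *round* consists of local iterations followed by a broadcast. In our examples it has one local iteration. We denote by $x^{(k)}$ the server's model after $k$ local iterations, with $x^{(0)}=0$ unless stated otherwise.

### B. Stability in Open FL Systems

The definition in [2] asks for an invariant ball. None exists here: from $Re_1$, a client supported on $\{2\}$ with a nonzero minimizer increases the norm. We therefore measure the iterates directly.

**Definition 1.** For $n\in[d]$, let $R_n$ be the supremum of $(\mathbb E\|x_T^{(k)}\|^2)^{1/2}$ over all $k$, all $T$ with $|T|=n$, and all systems satisfying the assumptions below. The algorithm is *stable* if $R_d<\infty$.

Thus $R_d$ is the stability radius, and $R_1$ measures the largest single parameter.

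### C. Technical Assumptions

**Assumption 1.** As a function on $\mathbb R^{S_i}$, each $f_i$ is $\mu$-strongly convex and $L$-smooth.

**Assumption 2.** Its minimizer $x_i^\star\in\mathbb R^{S_i}$ satisfies $\|x_i^\star\|\le r$, where $r>0$.

**Assumption 3.** The gradient noise is supported on $S_i$. Conditionally on the whole schedule and on the past, it has mean zero and second moment at most $\sigma^2$.

An example is logistic regression with sparse features, where each client regularizes its own parameters. For $\sigma=0$, Assumption 3 places no restriction on the schedule. Throughout, we use the constants
$$m=\frac{L+\mu}2,\qquad \delta=\frac{L-\mu}2,\qquad g=\frac{\kappa-1}{2\sqrt\kappa},\qquad c=\frac{\kappa+1}{2\sqrt\kappa},\qquad \gamma=g\sqrt{s-1}.$$
They satisfy $c^2=1+g^2$ and $mg=\delta c$. Moreover,
$$\kappa<\kappa_s:=\frac{\sqrt s+1}{\sqrt s-1}\iff\delta\sqrt s<m\iff\gamma<1,$$
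and the same equivalences hold with equalities.

## III. Main Results

### A. System-wide Stability

Set $z_1=1$ and $z_j=0$ for $j\le0$. Define
$$b_j=\big(z_{j-1}^2+\dots+z_{j-s+1}^2\big)^{1/2}\quad(j\ge1),\qquad z_j=c+g\,b_j\quad(j\ge2).\tag{1}$$
Then $z_2=\sqrt\kappa$, and by induction $z_j$ is nondecreasing. Let $Z_0=0$ and
$$Z_n=\big(z_{d-n+1}^2+\dots+z_d^2\big)^{1/2},\qquad \mathcal K(t)=\{x\in\mathbb R^d:\ \|x_T\|\le tZ_{|T|}\ \text{ for all }T\subseteq[d]\}.$$
The convex set $\mathcal K(r)$ replaces the ball of [2]. Its invariance rests on the following estimate for one step. All deferred proofs are in Section VI.

**Lemma 1.** *Let $f$ on $\mathbb R^S$ satisfy Assumptions 1–2, and let $\emptyset\ne U\subseteq S$. Suppose that $\beta\ge r$ and $\alpha\ge g\beta+cr$. If $\|x_U\|\le\alpha$ and $\|x\|^2\le\alpha^2+\beta^2$, then $\|(x-\eta\nabla f(x))_U\|\le\alpha$.*

**Proposition 2.** *Under Assumptions 1–2 with $\sigma=0$, every model held by the server or by an eligible client lies in $\mathcal K(r)$.*

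*Proof.* The initial model lies in $\mathcal K(r)$, so it suffices to check both kinds of iterations.

(i) Consider a local update with support $S$, and a set $T$ of size $n$ with $U=T\cap S\neq\emptyset$. Other sets $T$ are unaffected. For $x\in\mathcal K(t)$, put
$$j=d-n+1,\qquad \alpha=\big(t^2Z_n^2-\|x_{T\setminus S}\|^2\big)^{1/2}.$$
The constraints of $\mathcal K(t)$ for $T$, $T\cup S$ and $T\setminus S$ give, respectively,
$$\|x_U\|\le\alpha,\qquad \|x_S\|^2\le\alpha^2+t^2b_j^2,\qquad \alpha\ge t\,z_{j+|U|-1}\ge t\,z_j.\tag{2}$$
The second inequality uses $|T\cup S|\le\min\{n+s-1,d\}$.

Take $t=r$. We must show that the updated point satisfies $\|x_U^+\|\le\alpha$.

- If $j\ge2$, Lemma 1 applies with $\beta=rb_j\ge r$.
- If $j=1$ and $|S|\ge2$, then $U=S$ and $\alpha\ge rz_2=gr+cr$. Lemma 1 applies with $\beta=r$.
- If $j=1$ and $|S|=1$, then $\alpha\ge r$, and the new coordinate lies between the old one and the minimizer.

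(ii) A communication iteration preserves $\mathcal K(r)$ by convexity, as in [2, Proposition 1]. ∎

### B. Open FL System Stability - SGD

Our first theorem shows that no inequality defining $\mathcal K(r)$ can be improved.

**Theorem 3.** *Under Assumptions 1–3, for every $\eta\in(0,1/L]$ and $n\in[d]$,*
$$rZ_n\ \le\ R_n\ \le\ \Big(r+\sigma\sqrt{\eta/\mu}\Big)Z_n .$$
*In particular, for $\sigma=0$,*
$$R_1=rz_d,\qquad R_d=r\sqrt{z_1^2+\dots+z_d^2}.$$
*The lower bounds are approached by i.i.d. arrivals from one pool of $d$ quadratic clients.*

The noiseless radius does not depend on $\eta$, so a smaller learning rate does not reduce it. Its dependence on the dimension is as follows.

**Corollary 4.** *Let $\sigma=0$, fix $s$ and $\kappa$, and let $d\to\infty$.*

1. *If $\kappa<\kappa_s$, then $R_1\uparrow cr/(1-\gamma)$ and $R_d\sim cr\sqrt d/(1-\gamma)$.*
2. *If $\kappa=\kappa_s$, then $R_1=\Theta(rd)$ and $R_d=\Theta(rd^{3/2})$.*
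3. *If $\kappa>\kappa_s$, then $R_1$ and $R_d$ are $\Theta(r\lambda^d)$, where $\lambda>1$ solves $g^2\sum_{i=1}^{s-1}\lambda^{-2i}=1$.*

For comparison, consider a closed system of $N$ clients with exact gradients, uniform averaging and one local step per round. We adapt an argument of [3]. Normalize $\min f_i=0$. Gradient descent keeps $\sum_if_i(x)\le\sum_if_i(0)\le NLr^2/2$, so $\sum_i\|x_{S_i}-x_i^\star\|^2\le N\kappa r^2$. Untrained coordinates stay zero, and hence
$$\|x^{(k)}\|\le\sqrt N\,(1+\sqrt\kappa)\,r.\tag{3}$$
Every such system formed from the pool of Theorem 3 stays within $\sqrt d(1+\sqrt\kappa)r$. The exponential radius appears when the same clients come and go at very unequal rates.

Additional local steps can remove the exponential growth.

**Corollary 5.** *Restrict attention to quadratic clients, $\sigma=0$, and rounds of exactly $H$ local steps. Then $R_n=rZ_n$, with $\kappa$ replaced in (1) by*
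$$\kappa^{(H)}=\frac{1-(1-\eta L)^H}{1-(1-\eta\mu)^H}.$$
*Hence $R_1$ is bounded in $d$ if and only if $\kappa^{(H)}<\kappa_s$. This holds whenever $(1-\eta\mu)^H<2/(\sqrt s+1)$.*

### C. Open FL System Stability - Growth in Time

When the radius is exponential, it matters how quickly a parameter can grow. For $\sigma=0$, let $G(k)$ be the supremum of $\|x^{(k')}\|_\infty$ over all $k'\le k$, all schedules and all dimensions $d$. Call a symmetric matrix $A$ *admissible* if $\mu I\preceq A\preceq LI$. For $2\le p\le\infty$, put
$$\Lambda(p)=\max\big\{\|I-\eta A\|_{\ell_p\to\ell_p}:\ A\in\mathbb R^{s\times s}\text{ admissible}\big\}.$$

**Theorem 6.** *If $\kappa>\kappa_s$, there is a unique $p^\star\in(2,\infty)$ with $\Lambda(p^\star)=1$, and*
$$\lim_{k\to\infty}\frac{\log G(k)}{\log k}=\frac1{p^\star}.$$
*For fixed $s$, this exponent tends to $0$ as $\kappa\downarrow\kappa_s$ and to $1/2$ as $\kappa\to\infty$.*

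An optimization over single $s\times s$ matrices therefore determines the worst case over all schedules, including those with non-quadratic clients.

### D. Open FL System Stability - Coordinate-wise Averaging

Suppose now that the server averages each coordinate only over the selected clients whose supports contain it, and leaves the other coordinates unchanged. With full participation, this is the rule of [4].

In a closed system with exact gradients and one local step, the update on the trained coordinates is $x\leftarrow x-\eta D^{-1}\sum_i\nabla f_i(x)$, where the diagonal matrix $D$ holds the counts. The function $\sum_if_i$ is $\mu$-strongly convex and $L$-smooth in the norm $(x^\top Dx)^{1/2}$. Every such closed system therefore converges linearly, whatever the value of $\kappa$.

**Theorem 7.** *Consider coordinate-wise averaging under Assumptions 1–2 with $\sigma=0$.*

1. *If $\kappa<\kappa_s$, then $\|x^{(k)}\|_\infty\le cr/(1-\gamma)$ for every schedule. No smaller constant holds for all $d$.*
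2. *If $\kappa>\kappa_s$, put $\Lambda_\infty=1+\eta(\delta\sqrt s-m)>1$ and let $d>s\Lambda_\infty/(\Lambda_\infty-1)$. There is a finite pool of quadratic clients, all minimized at $0$, and an i.i.d. choice of $d-s+1$ clients per round such that, from $x^{(0)}=r\mathbf 1$,*
$$\mathbb E\|x^{(k)}\|\ge\big((1-s/d)\Lambda_\infty\big)^k\,\|x^{(0)}\|\longrightarrow\infty .$$

## IV. Numerical Illustration

The table evaluates the formulas above for $s=2$, $r=1$ and $\sigma=0$. In this case $\kappa_s\approx5.83$.

| $\kappa$ | Full supports, radius of [2] | Closed bound (3), $N=20$ | Open $R_1$, $d=10$ | Open $R_1$, $d=20$ |
|---|---|---|---|---|
| 4 | 3.8 | 13.4 | 4.70 | 4.98 |
| 9 | 5.2 | 17.9 | 74.9 | $1.4\times10^3$ |
| 100 | 15.1 | 49.2 | $4.1\times10^6$ | $3.6\times10^{13}$ |

## V. Conclusions

Open FL with sparse clients is stable under model averaging, and its noiseless radius is given by the recursion (1). Above $\kappa_s$, this radius is exponential in the dimension, and coordinate-wise averaging can lose stability altogether. These are worst-case statements over schedules. We have not shown that the noise term in Theorem 3 is tight, and Theorem 7 leaves the case $\kappa=\kappa_s$ open.

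## VI. Omitted Proofs

We use three elementary facts. First, for a $\mu$-strongly convex and $L$-smooth function, completing the square in [13, Theorem 2.1.12] gives
$$\|\nabla f(x)-\nabla f(y)-m(x-y)\|\le\delta\|x-y\|.\tag{4}$$

Second,
$$\|v-my\|\le\delta\|y\|\quad\Longrightarrow\quad v=Ay\ \text{ for some admissible }A.\tag{5}$$
For $y\ne0$, take $A=mI+tQ$, where $t=\|v-my\|/\|y\|$ and $Q$ is a reflection, or the identity, with $tQy=v-my$. The case $y=0$ is trivial.

Third,
$$ma-\delta\sqrt{a^2+b^2}\ge\mu(a-gb)\qquad\text{whenever }b\ge0\text{ and }a\ge gb.\tag{6}$$
Indeed, the left side vanishes at $a=gb$, and its slope in $a$ is at least $m-\delta=\mu$.

### A. Proof of Lemma 1

Fix a unit vector $u$ supported on $U$. Put
$$a=\langle u,x\rangle\in[-\alpha,\alpha],\qquad q=\langle u,x^\star\rangle,\qquad P=\|x^\star-qu\|,$$
so that $q^2+P^2\le r^2$. Define
$$b(a)=\sqrt{\alpha^2+\beta^2-a^2}\ \ge r,\qquad D(a)=\sqrt{(a-q)^2+(b(a)+P)^2}.$$
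Since $\|x-au\|\le b(a)$, we have $\|x-x^\star\|\le D(a)$. By (4),
$$\langle u,x-\eta\nabla f(x)\rangle\le\varphi(a):=a-\eta m(a-q)+\eta\delta D(a).$$

Differentiation gives $D'=-(qb+Pa)/(bD)$. Because $qb+Pa=q(b+P)+P(a-q)$, the Cauchy–Schwarz inequality yields $|D'|\le r/b\le1$. Hence $\varphi'\ge1-\eta L\ge0$ on $[-\alpha,\alpha]$, and $\varphi(a)\le\varphi(\alpha)$.

Cauchy–Schwarz also gives $q+gP\le cr$, so $\alpha-q\ge g(\beta+P)$. By (6), $m(\alpha-q)\ge\delta D(\alpha)$, which says that $\varphi(\alpha)\le\alpha$. Taking the supremum over $u$ proves the lemma. ∎

### B. Proof of Theorem 3

*Upper bound.* Condition on the schedule and put $\nu=\sigma\sqrt{\eta/\mu}$. For each model $x$ in the system, let $\bar x$ be the corresponding model when the same schedule is run with exact gradients. Proposition 2 gives $\bar x\in\mathcal K(r)$. Let $\Delta=x-\bar x$, and define $y\in\mathbb R^d$ by $[y]_j=(\mathbb E[\Delta]_j^2)^{1/2}$. By Minkowski's inequality, it suffices to prove that $y\in\mathcal K(\nu)$.

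This holds initially. Minkowski's inequality shows that averaging preserves it, since the weights are fixed by the conditioning. For a local update with support $S$, (4) gives
$$\Delta_S^+=(1-\eta m)\Delta_S+\eta w-\eta\zeta,\qquad\|w\|\le\delta\|\Delta_S\|,$$
where $w$ is determined by the past and $\zeta$ is the new noise.

Fix $T$ with $U=T\cap S\ne\emptyset$. Apply (2) to $y$ with $t=\nu$, and put $\beta=\nu b_j$. Then $\alpha-g\beta\ge\nu(z_j-gb_j)\ge\nu$. Assumption 3, Minkowski's inequality and (6) give
$$\begin{aligned}
\|y_U^+\|^2&\le\Big((1-\eta m)\alpha+\eta\delta\sqrt{\alpha^2+\beta^2}\Big)^2+\eta^2\sigma^2\\
&\le(\alpha-\eta\mu\nu)^2+\eta\mu\nu^2\\
&=\alpha^2-\eta\mu\nu\,(2\alpha-\eta\mu\nu-\nu)\ \le\ \alpha^2 .
\end{aligned}$$
The last step uses $\alpha\ge\nu$ and $\eta\mu\le1$. Thus $\|y_T^+\|\le\nu Z_{|T|}$, as required.

*Lower bound.* We use exact gradients. Client 1 has support $\{1\}$ and function $\frac L2([x]_1-r)^2$. For $2\le j\le d$, let
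$$S_j=\{j-s+1,\dots,j\}\cap[d],\qquad u_j=\frac1{b_j}\sum_{i\in S_j\setminus\{j\}}z_ie_i,\qquad \tau=\frac{\mu L}m .$$
The vector $u_j$ has unit norm and is orthogonal to $e_j$. We have
$$\|\tau(e_j-gu_j)-me_j\|^2=\frac{\delta^4}{m^2}+\frac{\mu L\delta^2}{m^2}=\delta^2 .$$
By (5), some admissible $A_j$ on $\mathbb R^{S_j}$ satisfies $A_je_j=\tau(e_j-gu_j)$. Let $f_j$ be the quadratic with Hessian $A_j$ and minimizer $(r/c)(e_j-gu_j)$, which has norm $r$. Then
$$\partial_jf_j(x)=\tau\big([x]_j-g\langle u_j,x\rangle-cr\big).$$
The equations $\partial_jf_j(x)=0$ for $j\in[d]$ form a nonsingular triangular system. By (1), its solution is $rz$, where $z=(z_1,\dots,z_d)$.

In each round let a single client be eligible, drawn independently with probabilities $\pi_j\propto\varepsilon^j$, where $\varepsilon>0$. The gradients are affine, so $\mathbb Ex^{(k)}$ follows gradient descent on $\sum_j\pi_jf_j$. This function is strongly convex on $\mathbb R^d$ and $L$-smooth. Hence $\mathbb Ex^{(k)}$ converges to its minimizer $x(\varepsilon)$.

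Clients $i<j$ do not involve coordinate $j$, so $x(\varepsilon)$ solves
$$\partial_jf_j(x)+\sum_{i>j}\varepsilon^{i-j}\partial_jf_i(x)=0,\qquad j\in[d].$$
As $\varepsilon\to0$, this linear system tends to the nonsingular one above. Thus $x(\varepsilon)\to rz$. Jensen's inequality, with $T$ the last $n$ coordinates, gives $R_n\ge rZ_n$. ∎

### C. Proofs of Corollaries 4 and 5

Monotonicity of $z_j$ gives
$$c+\gamma z_{j-s+1}\le z_j\le c+\gamma z_{j-1}\qquad(j\ge2).$$
If $\gamma<1$, the sequence is bounded and its limit solves $z=c+\gamma z$. If $\gamma=1$, these inequalities give $z_j=\Theta(j)$.

If $\gamma>1$, put $y_j=z_j\lambda^{-j}$ and $w_i=g^2\lambda^{-2i}$, so that $\sum_{i=1}^{s-1}w_i=1$. For $j\ge s$,
$$y_j=c\lambda^{-j}+\Big(\sum_{i=1}^{s-1}w_iy_{j-i}^2\Big)^{1/2}.$$
By induction, $\min_{i\in[s-1]}y_i\le y_j\le\max_{i\in[s-1]}y_i+c\sum_{i=1}^j\lambda^{-i}$. Hence $z_j=\Theta(\lambda^j)$. Summing squares in each case proves Corollary 4.

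For Corollary 5, $H$ steps on a quadratic with Hessian $A$ send $x$ to $x-B(x-x^\star)$, where $B=I-(I-\eta A)^H$. As $A$ ranges over the admissible matrices, $B$ ranges over all symmetric matrices with spectrum in
$$\big[1-(1-\eta\mu)^H,\ 1-(1-\eta L)^H\big]\subseteq(0,1].$$
A round is therefore one step, with learning rate $1$, on an arbitrary quadratic of this class. Theorem 3 applies, and its lower bound uses only quadratics. The final assertion follows from $\kappa^{(H)}\le1/(1-(1-\eta\mu)^H)$. ∎

### D. Proof of Theorem 6

*The exponent.* For admissible $A$ and $p\ge2$, we have $\|(A-mI)v\|_p\le\delta\|v\|\le\delta s^{1/2-1/p}\|v\|_p$. Hence
$$\Lambda(p)\le1-\eta m+\eta\delta s^{1/2-1/p}.\tag{7}$$
By (5), some admissible $A_\circ$ satisfies $A_\circ e_s=me_s-(\delta/\sqrt s)\mathbf 1$. The symmetric matrix $M_\circ=I-\eta A_\circ$ then satisfies
$$[M_\circ\mathbf 1]_s=1-\eta m+\eta\delta\sqrt s=\Lambda_\infty.\tag{8}$$
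So $\Lambda(\infty)=\Lambda_\infty>1$, whereas $\Lambda(2)=1-\eta\mu\in(0,1)$.

The Riesz–Thorin theorem states that $\log\|M\|_{\ell_p\to\ell_p}$ is convex in $1/p$. Thus $\log\Lambda$ is convex in $1/p$. It is also continuous, because the $\ell_p$ and $\ell_q$ norms on $\mathbb R^s$ differ by a factor of at most $s^{|1/p-1/q|}$. It follows that $p^\star$ exists and is unique, with $\Lambda<1$ on $[2,p^\star)$ and $\Lambda>1$ on $(p^\star,\infty]$.

*Upper bound.* Fix $2\le p<p^\star$ and write $\Lambda=\Lambda(p)$. By (4) and (5), a local update satisfies $x_S^+-x^\star=(I-\eta A)(x_S-x^\star)$ for some admissible $A$. If $|S|<s$, we extend $A$ by a block $mI$. Therefore $\|x_S^+\|_p\le\Lambda\|x_S\|_p+2r$, and convexity of $t\mapsto t^p$ gives
$$\|x_S^+\|_p^p\le\Lambda\|x_S\|_p^p+\frac{(2r)^p}{(1-\Lambda)^{p-1}}.$$
A local iteration thus increases the largest value of $\|x\|_p^p$ in the system by at most a constant independent of $d$. Averaging does not increase it. Hence $G(k)=O(k^{1/p})$.

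*Lower bound.* Fix $p\in(p^\star,\infty)$. Choose $M=I-\eta A$ and $v\neq0$ with $\|Mv\|_p=\Lambda\|v\|_p$, where $\Lambda=\Lambda(p)>1$. We use the standard tensor-power trick to build a schedule that turns many equal coordinates into fewer, larger, equal coordinates.

Index $s^n$ coordinates by the words in $[s]^n$. A lone client with function $\frac12y^\top Ay$ applies $M$ to any chosen $s$ coordinates in one round. Doing this along each of the $n$ positions, for every choice of the other letters, applies $M^{\otimes n}$ in $ns^{n-1}$ rounds.

Group the words into classes by the number of times each letter occurs. There are at most $J=(n+1)^s$ classes. The vector $v^{\otimes n}$ is constant on each class, and $\|M^{\otimes n}v^{\otimes n}\|_p=\Lambda^n\|v^{\otimes n}\|_p$. Splitting $v^{\otimes n}$ over the classes and using the triangle inequality, we find a class $E$ with
$$\|M^{\otimes n}\mathbf 1_E\|_p\ge\Lambda^nJ^{-1}|E|^{1/p}.$$
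The matrix $M^{\otimes n}$ commutes with permutations of the positions, so $M^{\otimes n}\mathbf 1_E$ is also constant on each class. On some class $E'$, its value $t$ therefore satisfies
$$|t|^p|E'|\ge\Lambda^{np}J^{-p-1}|E|.$$

Fix $n$ so large that $\Lambda^{np}>J^{p+1}$, and put $a=|E|/|E'|$. Then $a<|t|^p$. Since $M^{\otimes n}$ is a Euclidean contraction, we also have $t^2\le a$. As $p>2$, it follows that $|t|>1$ and $a>1$.

By linearity, a fixed number of rounds now converts $|E|$ coordinates of a common value $h$ into $|E'|$ coordinates of value $th$. The remaining inputs are previously unused coordinates, which equal zero.

Begin with $Q_0$ coordinates of value $\eta Lr$, each created in one round by a client with function $\frac L2([x]_j-r)^2$. At stage $i$, split the $Q_i$ current coordinates into groups of size $|E|$, discard the remainder, and convert each group. Then
$$Q_i/a-|E'|\le Q_{i+1}\le Q_i/a .$$
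With $Q_0=\lceil a^\ell(1+|E'|a/(a-1))\rceil$, we obtain $Q_\ell\ge1$ after $O(a^\ell)$ rounds in total. Some coordinate then has magnitude $\eta Lr|t|^\ell\ge\eta Lr\,a^{\ell/p}$. Since $G$ is nondecreasing, $G(k)=\Omega(k^{1/p})$. Letting $p\to p^\star$ in the two bounds proves the limit.

*Extreme condition numbers.* Inequality (7) at $p^\star$ gives
$$\frac1{p^\star}\le\frac12-\frac{\log(m/\delta)}{\log s},$$
and the right side tends to $0$ as $\kappa\downarrow\kappa_s$.

Next, fix $p>2$ and a positive, nonconstant $v\in\mathbb R^s$. Its entrywise power $w=v^{p-1}$ is not parallel to $v$. By (5), choose an admissible $A$ with $Av=mv-\delta\|v\|w/\|w\|$. Once $\delta/m$ is close enough to $1$, we have $\langle w,Av\rangle<0$. Hölder's inequality then gives
$$\|(I-\eta A)v\|_p\ge\frac{\langle w,v-\eta Av\rangle}{\|v\|_p^{p-1}}>\|v\|_p .$$
Thus $p^\star<p$ for all large $\kappa$, so $p^\star\to2$. ∎

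### E. Proof of Theorem 7

For part 1, put $\alpha=cr/(1-\gamma)$ and $\beta=\sqrt{s-1}\,\alpha$. Then $\beta\ge r$ and $\alpha=g\beta+cr$. Lemma 1, applied to each singleton $U$, shows that local updates preserve the cube $[-\alpha,\alpha]^d$. Coordinate-wise averaging preserves this cube as well.

With one eligible client per round, the two averaging rules coincide. The construction in Theorem 3 and Corollary 4 therefore show that the constant is optimal.

For part 2, choose in each round, independently and uniformly, an ordered list $B$ of $s-1$ distinct coordinates. For each $j\notin B$, one client is present with support $(B,j)$ and function $\frac12y^\top A_\circ y$, where $y=(x_B,[x]_j)$ and $A_\circ$ is as in (8).

A round multiplies the model by a random matrix $W$. At the point $\mathbf 1$, every coordinate outside $B$ becomes $\Lambda_\infty$. The coordinates in $B$ become the first $s-1$ entries of $M_\circ\mathbf 1$. Since $M_\circ\succeq0$,
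$$\langle\mathbf 1,W\mathbf 1\rangle=(d-s)\Lambda_\infty+\langle\mathbf 1,M_\circ\mathbf 1\rangle\ge(d-s)\Lambda_\infty .$$
By symmetry among the coordinates, $(\mathbb EW)\mathbf 1=\theta\mathbf 1$ for some $\theta\ge(1-s/d)\Lambda_\infty>1$. Independence of the rounds gives $\mathbb Ex^{(k)}=\theta^kx^{(0)}$, and Jensen's inequality completes the proof. ∎
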